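\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title[Sharp conditions for process convergence]{Sharp conditions for process convergence of traces and Schatten norms of time-dependent Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T(t)$, $t\in[0,1]$, be a real $n\times p$ Toeplitz matrix, symmetric or not, with zero diagonal and $p/n\to\lambda\in(0,\infty)$. Its inputs are $n^{-1/2}$ times independent copies of a centred continuous process $\xi$ whose supremum norm has all moments. Kiran Kumar, Maurya and Saha obtained process convergence of the fluctuations of $\Tr(TT')^k$ when $\xi$ is a Brownian motion. We determine how far this extends. If $k\ge2$ and the variance of $\xi$ never vanishes, we prove a lower bound for the fluctuations and show that process convergence holds if and only if both $\xi$ and $\xi^2-\E\xi^2$ satisfy the central limit theorem in $C[0,1]$. Sufficiency needs no condition on the variance and covers every continuous centred Gaussian process. For $2<r<\infty$, the law of large numbers for the Schatten $r$-norm holds uniformly in time if and only if $\E\|\xi_1+\dots+\xi_n\|_\infty=o(n^{1/2+1/r})$. Bounded examples show that this condition is different for each $r$, and that the fluctuations can be almost as large as possible even when their finite dimensional limits have continuous versions.
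\end{abstract}

\maketitle

\section{Introduction and main results}

A linear eigenvalue statistic of a matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ is a sum $\sum_i\phi(\lambda_i)$, where $\phi$ is a test function. For random Toeplitz matrices, Gaussian fluctuations of such sums were established by Chatterjee \cite{Cha} and by Liu, Sun and Wang \cite{LSW}. For a rectangular Toeplitz matrix $T$, Bose, Gangopadhyay and Sen \cite{BGS} found the limiting spectral distribution of $TT'$. Kiran Kumar, Maurya and Saha \cite{KMS} then obtained the fluctuations of $\Tr(TT')^k$, together with limit theorems for Schatten norms of even order.

When the entries move in time, a linear eigenvalue statistic becomes a stochastic process. For Brownian entries this process was studied by Li and Sun \cite{LS} and Maurya and Saha \cite{MS} for band Toeplitz matrices, by Bose, Maurya and Saha \cite{BMS} for other patterns, and in \cite[Theorems 3 and 27]{KMS} for $TT'$. The recent preprint \cite{KMS2} treats time-dependent generalized patterned matrices. For Wigner matrices, Diaz, Jaramillo and Pardo \cite{DJP} allow Gaussian entry processes whose covariance satisfies regularity conditions. To our knowledge, a necessary and sufficient condition on the entry process is not known for any of these models.

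The tightness argument in \cite{KMS} uses the scaling of Brownian increments, and Section 4.2 of that paper raises the issue of whether an entry may be replaced by another continuous process. In this article we characterize the admissible entry processes, both for the fluctuations of traces and for the law of large numbers for Schatten norms.

Throughout, $\|f\|$ is the supremum norm of a function $f$.

\vskip3pt
\noindent\textbf{Assumption I.} $\xi=\{\xi(t);t\in[0,1]\}$ is a real process with continuous paths such that
\[
\E\,\xi(t)=0\ \text{ for all }t\qquad\text{and}\qquad \E\|\xi\|^q<\infty\ \text{ for all }q\ge1 .
\]
We write $v(t)=\E\,\xi(t)^2$ and $\eta=\xi^2-v$.

\vskip3pt
\noindent\textbf{Toeplitz matrix:} Let $\xi_j$, $j\in\Z\setminus\{0\}$, be independent copies of $\xi$ and let $\xi_0\equiv0$. Put
\[
T(t)=n^{-1/2}\big(\xi_{L(i-l)}(t)\big)_{1\le i\le n,\ 1\le l\le p},
\]
where $L(u)=|u|$ in the \emph{symmetric model} and $L(u)=u$ in the \emph{non-symmetric model}. All results hold for both models. We fix a sequence $p=p(n)$ with $p/n\to\lambda\in(0,\infty)$ and define
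\[
w_k(t)=\frac1{\sqrt n}\Big[\Tr\big(T(t)T'(t)\big)^k-\E\Tr\big(T(t)T'(t)\big)^k\Big].
\]

For a centred process $X$ with independent copies $X_1,X_2,\dots$, let
\[
S_m(X)=m^{-1/2}(X_1+\dots+X_m),\qquad \Gamma_m(X)=\E\|S_m(X)\|.
\]
A continuous centred process $X$ on $[0,1]$ \emph{satisfies the CLT} if $S_m(X)$ converges in distribution in $C[0,1]$. Our first result is a lower bound.

\begin{theorem}\label{thm:lower}
Suppose Assumption I holds, $v>0$ on $[0,1]$ and $k\ge2$. There is $c>0$, not depending on $n$, such that for all large $n$,
\[
\E\|w_k\|\ge c\,\big(\Gamma_n(\xi)+\Gamma_n(\eta)\big).
\]
\end{theorem}

The next theorem shows that the two sums on the right are the only obstructions to process convergence.

\begin{theorem}\label{thm:clt}
Suppose Assumption I holds.
\begin{enumerate}[(i)]
\item The finite dimensional distributions of $\{w_k(t);k\ge1,t\in[0,1]\}$ converge to those of a centred Gaussian family $\{\cN_k(t)\}$, whose covariance is given in \eqref{eq:cov}.
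\item If $\xi$ and $\eta$ satisfy the CLT, then $(w_1,\dots,w_k)$ converges in distribution to $(\cN_1,\dots,\cN_k)$ in $C[0,1]^k$, for every $k\ge1$.
\item Conversely, suppose $v>0$ on $[0,1]$. If the sequence $w_k$, $n\ge1$, is tight in $C[0,1]$ for one $k\ge2$, then $\xi$ and $\eta$ satisfy the CLT.
\end{enumerate}
\end{theorem}

Thus, when $v>0$, tightness for a single power $k\ge2$ gives process convergence for all polynomial test functions, all $\lambda$ and both models.

\begin{corollary}\label{cor:suff}
The conclusion of Theorem \ref{thm:clt}(ii) holds in each of the following cases.
\begin{enumerate}[(i)]
\item $\xi$ is any centred Gaussian process with continuous paths.
\item Assumption I holds and, for some $\beta>1/2$ and some random variable $M$ with $\E M^4<\infty$,
\begin{equation}\label{eq:modulus}
|\xi(s)-\xi(t)|\le M\big(\log(e/|s-t|)\big)^{-\beta}\qquad\text{for all }s\ne t.
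\end{equation}
\end{enumerate}
\end{corollary}

We turn to Schatten norms. Let $\sigma_1(t)\ge\dots\ge\sigma_n(t)$ be the square roots of the eigenvalues of $T(t)T'(t)$, so that $\|T(t)\|_{S_r}=(\sum_i\sigma_i(t)^r)^{1/r}$. Let $\nu$ be the limiting spectral distribution of $TT'$ for inputs of unit variance \cite{BGS}, and put $\kappa_r=(\int x^{r/2}d\nu)^{1/r}$. We say that the \emph{uniform law of order $r$} holds if
\[
\sup_{t\in[0,1]}\Big|n^{-1/r}\|T(t)\|_{S_r}-\kappa_r\sqrt{v(t)}\Big|\longrightarrow0\quad\text{in probability.}
\]
For a fixed time and even $r$, this convergence appears in \cite[Section 7]{KMS}.

\begin{theorem}\label{thm:schatten}
Suppose Assumption I holds. The uniform law of order $r$ holds for every $1\le r\le2$. For $2<r<\infty$, it holds if and only if $\Gamma_n(\xi)=o(n^{1/r})$.
\end{theorem}

All these conditions can fail for bounded entries.

\begin{theorem}\label{thm:examples}
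There are processes satisfying Assumption I, $|\xi|\le1$ and $v\ge1/2$, with the following properties.
\begin{enumerate}[(i)]
\item For each $\beta>0$ there is one that obeys \eqref{eq:modulus} with a constant $M$ and for which:
\begin{itemize}
\item $w_1$ converges in distribution in $C[0,1]$;
\item for each $k\ge2$, $w_k$ is tight if and only if $\beta>1/2$;
\item the uniform law of order $r\in[1,\infty)$ holds if and only if $1/r>1/2-\beta$.
\end{itemize}
\item There is one for which every $\cN_k$ has a continuous version, but the uniform law fails for every $r>2$ and, for every $k\ge2$ and some $c_k>0$,
\[
\mathrm{P}\big(\|w_k\|\ge c_k\,n^{k-1/2}(\log n)^{-2k}\big)\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

By part (i), the exponent $1/2$ in Corollary \ref{cor:suff} is sharp, and $k=1$ has to be excluded from Theorem \ref{thm:clt}(iii). Part (ii) is extremal up to the logarithm, because $\|w_k\|\le p^k/\sqrt n$ whenever $|\xi|\le1$.

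\vskip3pt
\noindent\textbf{Hankel matrix:} Reversing the rows of the non-symmetric model produces a Hankel matrix with the same singular values. Hence all the results above hold for that matrix too. We do not treat complex entries.

\vskip3pt
The proofs use classical tools of probability in Banach spaces, which are credited where they appear. The main steps are Proposition \ref{prop:lower}, which extracts $S_n(\xi)$ from the highest order part of the trace, and Proposition \ref{prop:multi}, which bounds multilinear sums with no logarithmic loss.

The article is organized as follows. Section \ref{sec:prelim} collects inequalities and decomposes the trace. Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:process} proves Theorem \ref{thm:clt} and Corollary \ref{cor:suff}. Theorems \ref{thm:schatten} and \ref{thm:examples} are proved in Sections \ref{sec:schatten} and \ref{sec:examples}.

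\section{Preliminaries}\label{sec:prelim}

Assumption I is in force from now on. Put $N=n+p$ and $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may depend on $k$, $r$, the sequence $p(n)$ and the law of $\xi$, but not on $n$. A \emph{process} is a random continuous function on a compact metric space. We write $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$, and $|b|_q$ for the $\ell_q$ norm of a vector. The letters $\eps_j$ and $g_j$ denote independent symmetric signs and standard Gaussian variables, independent of everything else.

\subsection{Sums of independent processes}
We use three standard facts about independent random variables $X_j$ with values in a separable Banach space. By passing to a quotient, they also hold for continuous seminorms.

\vskip3pt
\noindent\textbf{(F1) Symmetrization} \cite[Chapters 4 and 6]{LT}. If the $X_j$ are centred and $q\ge1$, then
\[
\tfrac12\Big\|\sum\eps_jX_j\Big\|_{L^q}\le\Big\|\sum X_j\Big\|_{L^q}\le2\Big\|\sum\eps_jX_j\Big\|_{L^q}\le\sqrt{2\pi}\,\Big\|\sum g_jX_j\Big\|_{L^q}.
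\]
Also, $\E\|\sum b_jX_j\|$ is non-decreasing in each $b_j\ge0$.

\vskip3pt
\noindent\textbf{(F2) De Acosta's inequality} \cite{dA}. For $q\ge2$, the variable $Z=\|\sum X_j\|$ satisfies
\[
\|Z-\E Z\|_{L^q}\le C_q\Big(\sum\|X_j\|_{L^q}^2\Big)^{1/2}.
\]

\noindent\textbf{(F3) Decoupling} \cite[Theorem 3.1.1]{dlPG}. Let $(X^a_j)_j$, $a\in[d]$, be independent copies of $(X_j)_j$. Let $h_J$ be Banach-valued kernels indexed by tuples $J=(j_1,\dots,j_d)$ of distinct indices. For $q\ge1$,
\[
\Big\|\sum_Jh_J(X_{j_1},\dots,X_{j_d})\Big\|_{L^q}\le C_d\Big\|\sum_Jh_J(X^1_{j_1},\dots,X^d_{j_d})\Big\|_{L^q}.
\]
The reverse inequality holds, with another constant $C_d$, if the kernels are invariant under simultaneous permutation of indices and arguments.

\vskip3pt
The first part of the next lemma is a form of the classical multiplier inequality; see \cite[Chapter 10]{LT}.

\begin{lemma}\label{lem:weights}
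Let $X$ be a centred integrable process, let $\|\cdot\|_*$ be a continuous seminorm, and put $\Sigma(m)=\E\|X_1+\dots+X_m\|_*$. Then $\Sigma$ is non-decreasing and subadditive. Moreover, for a finite real vector $b$:
\begin{enumerate}[(i)]
\item $\E\|\sum b_jX_j\|_*\le2\int_0^\infty\Sigma(\#\{j:|b_j|>u\})\,du$.
\item Let $0<\theta<1$. If all $b_j\ge0$, and $b_j\ge\theta/\sqrt n$ for at least $\theta n$ indices, then $\E\|\sum b_jX_j\|_*\ge\frac12\theta^2\,\E\|S_n(X)\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from (F1) and the triangle inequality. For (i), write $b_j=\int_0^\infty(\mathbf 1_{b_j>u}-\mathbf 1_{b_j<-u})\,du$. For (ii), let $m=\lceil\theta n\rceil$. The left side is at least $\theta n^{-1/2}\Sigma(m)$ by (F1), and $\Sigma(n)\le\lceil n/m\rceil\Sigma(m)\le(2/\theta)\Sigma(m)$.
\end{proof}

For $f\in C[0,1]$, let $f^\delta(s,t)=f(s)-f(t)$ on the compact set $\{|s-t|\le\delta\}$, and let $\|f\|_{t_0,\delta}=\sup_{|t-t_0|\le\delta}|f(t)-f(t_0)|$. We need a local form of the usual criterion for the CLT.

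\begin{lemma}\label{lem:criterion}
For a centred process $X$ on $[0,1]$ with $\|X\|_{L^2}<\infty$, the following are equivalent:
\begin{enumerate}[(a)]
\item $X$ satisfies the CLT;
\item $\sup_m\Gamma_m(X^\delta)\to0$ as $\delta\to0$;
\item $\sup_m\E\|S_m(X)\|_{t_0,\delta}\to0$ as $\delta\to0$, for every $t_0\in[0,1]$.
\end{enumerate}
They imply $\sup_m\Gamma_m(X)<\infty$.
\end{lemma}

\begin{proof}
The finite dimensional distributions of $S_m(X)$ always converge. So (a) means that $\|S_m(X^\delta)\|\to0$ in probability as $\delta\to0$, uniformly in $m$. By (F2), the standard deviation of this variable is at most $C\|X^\delta\|_{L^2}$, which tends to zero by dominated convergence. Hence (a) and (b) are equivalent. Clearly (b) implies (c) and the last assertion.

Assume (c) and fix $\epsilon>0$. Cover $[0,1]$ by finitely many intervals $(t_i-\delta_i,t_i+\delta_i)$, $i\in[M]$, such that $\sup_m\E\|S_m(X)\|_{t_i,\delta_i}\le\epsilon$. For small $\delta$ we have $\|S_m(X^\delta)\|=\max_iZ_i$, where $Z_i$ is the supremum of $|S_m(X^\delta)|$ over pairs in the $i$-th interval. Since $\E Z_i\le2\epsilon$, (F2) gives $\Gamma_m(X^\delta)\le2\epsilon+CM\|X^\delta\|_{L^2}$. This proves (b).
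\end{proof}

\subsection{Decomposition of the trace}
Let $I$ be the set of non-zero values of $L(i-l)$, $i\in[n]$, $l\in[p]$. Its elements are called \emph{labels}, and $|I|\le N$.

\begin{definition}
A \emph{circuit} is a tuple $(i_1,l_1,\dots,i_k,l_k)\in([n]\times[p])^k$ whose \emph{steps} $u_{2a-1}=i_a-l_a$ and $u_{2a}=i_{a+1}-l_a$ are all non-zero. Here $i_{k+1}=i_1$. Its \emph{type} is the pair $(\pi,\omega)$, where $\pi$ is the partition of $[2k]$ according to the value of $L(u_a)$, and $\omega_a=u_a/L(u_a)\in\{\pm1\}$.
\end{definition}

With this terminology,
\begin{equation}\label{eq:trace}
\Tr(TT')^k=n^{-k}\sum_{\text{circuits}}\ \prod_{a=1}^{2k}\xi_{L(u_a)}.
\end{equation}
A circuit of a given type is determined by $i_1$ and by the distinct labels $j_V$ of the blocks $V\in\pi$. As $\sum_a(-1)^au_a=0$, these labels satisfy
\begin{equation}\label{eq:constraint}
\sum_{V\in\pi}\alpha_Vj_V=0,\qquad\text{where }\alpha_V=\sum_{a\in V}(-1)^a\omega_a\equiv|V|\pmod 2 .
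\end{equation}
Only partitions without singletons contribute to the mean of \eqref{eq:trace}, and these have at most $k$ blocks. Therefore
\begin{equation}\label{eq:mean}
\sup_t\E\Tr(T(t)T'(t))^k\le Cn .
\end{equation}

Put $\mu_q(t)=\E\,\xi(t)^q$ and $\eta^{(q)}_j=\xi_j^q-\mu_q$, and write $\eta_j=\eta_j^{(2)}$. Substituting $\xi_j^q=\mu_q+\eta_j^{(q)}$ in \eqref{eq:trace}, we express $w_k$ as a sum of a bounded number of \emph{terms}
\begin{equation}\label{eq:term}
U=\prod_{V\in\pi\setminus A}\mu_{|V|}\ \sum_{J\in I^A}b_U(J)\prod_{V\in A}\eta^{(|V|)}_{j_V}.
\end{equation}
There is one term for each type $(\pi,\omega)$ and each non-empty $A\subseteq\pi$ that contains all singleton blocks. The coefficient $b_U(J)\ge0$ is $n^{-k-1/2}$ times the number of circuits of that type in which the blocks of $A$ carry the labels $J$. It vanishes unless the entries of $J$ are distinct. We call $d=|A|$ the \emph{order} of $U$.

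\begin{lemma}\label{lem:terms}
Each term whose coefficients are not all zero is of one of three kinds.
\begin{enumerate}[(a)]
\item A \emph{square term}: $U=v^{k-1}\sum_jb_U(j)\eta_j$, where $\pi$ is a pair-partition and $b_U\le Cn^{-1/2}$.
\item A \emph{chaos term}: $U=v^{k-h}\sum_Jb_U(J)\xi_{j_1}\cdots\xi_{j_d}$, where $d=2h$, $2\le h\le k$, and the blocks outside $A$ are pairs. Here $b_U\le Cn^{-(d-1)/2}$, and $b_U$ is supported on a hyperplane $\pm j_1\pm\dots\pm j_d=0$.
\item A \emph{remainder term}: either $b_U\le Cn^{-(d+1)/2}$, or $b_U\le Cn^{-d/2}$ and $b_U$ is supported on a hyperplane. If $d=1$, then in fact $b_U\le Cn^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=|\pi|-d$ and
\[
\Delta=2k-d-2f=\sum_{V\in A}(|V|-1)+\sum_{V\notin A}(|V|-2)\ge0 .
\]
Counting the choices of $i_1$ and of the $f$ labels outside $A$ gives
\begin{equation}\label{eq:coef}
b_U\le Cn^{-k+1/2+f}=Cn^{(1-d-\Delta)/2}.
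\end{equation}

\noindent\textbf{Case I:} $\alpha_V\neq0$ for some $V\notin A$. Then \eqref{eq:constraint} determines $j_V$, so \eqref{eq:coef} improves by a factor $n^{-1}$. This is a remainder term.

\vskip3pt
\noindent\textbf{Case II:} $\alpha$ vanishes outside $A$, but not identically. Then \eqref{eq:constraint} confines $J$ to a hyperplane, and $d\ge2$ because labels are non-zero. If $\Delta\ge1$, we have a remainder term. If $\Delta=0$, then $A$ consists of singletons, the other blocks are pairs, and $d$ is even.

The value $d=2$ cannot occur when $\Delta=0$. Indeed, in the symmetric model the two labels are positive and distinct. In the non-symmetric model $\sum_V\alpha_V=0$, so \eqref{eq:constraint} would read $j_1=j_2$. Hence we have a chaos term.

\vskip3pt
\noindent\textbf{Case III:} $\alpha\equiv0$. All blocks have even size, so $\Delta\ge d\geq 1$. If $\Delta\ge2$, we have a remainder term. If $\Delta=1$, we have a square term.

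\vskip3pt
Finally, $\Delta$ is odd when $d=1$. A remainder term of order one therefore has $\Delta\ge1$ in Case I and $\Delta\ge3$ in Case III. Both give $b_U\le Cn^{-3/2}$.
\end{proof}

\section{Lower bounds for the fluctuations}\label{sec:lower}

For $s,t\in[0,1]$ define $\phi_s(t)=\E[\xi(t)\operatorname{sgn}\xi(s)]$, with $\operatorname{sgn}0=1$. Each function $\phi_s$ is continuous, and $\phi_s(s)=\E|\xi(s)|$.

\begin{proposition}\label{prop:lower}
Let $k\ge2$. There are $c,C,n_0$ such that for all $n\ge n_0$, all $s\in[0,1]$ and all seminorms $\|\cdot\|_*\le2\|\cdot\|$ on $C[0,1]$,
\begin{align}
\E\|w_k\|_*&\ge c\,\E\|v^{k-1}S_n(\eta)\|_*-Cn^{-1/2},\label{eq:low1}\\
\E\|w_k\|_*&\ge c\,\E\|\phi_s^{2k-1}S_n(\xi)\|_*.\label{eq:low2}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1: separating the orders.} We use a standard argument for polynomial chaos; compare \cite{Kw}. Let $w^{[d]}$ be the sum of the terms of order $d$. Put each label in a set $B$ independently with probability $\rho$. The average over $B$ of $\E[w_k\mid\xi_j,\,j\in B]$ equals $\sum_{d=1}^{2k}\rho^dw^{[d]}$. By Jensen's inequality, the expected seminorm of this sum is at most $\E\|w_k\|_*$. Taking $\rho=a/(2k)$, $a\in[2k]$, and inverting the Vandermonde matrix, we get
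\begin{equation}\label{eq:proj}
\E\|w^{[d]}\|_*\le C\,\E\|w_k\|_*\qquad(1\le d\le2k).
\end{equation}

Let $n_*=\min(n,p)$ and $M=\lfloor n_*/(6k)\rfloor$. Every sequence in $[M]^{2k}$ with alternating sum zero is the sequence of steps of at least $cn$ circuits, since any starting row in $(n_*/3,2n_*/3]$ is admissible. We use this in both remaining steps.

\vskip3pt
\noindent\textbf{Step 2: order one.} The remainder terms of order one have $\E\|U\|\le Cn^{-1/2}$, by Lemma \ref{lem:terms} and the triangle inequality. The square terms add up to $v^{k-1}\sum_jb_j\eta_j$ with $b_j\ge0$. The circuits with steps $(j,j,j_2,j_2,\dots,j_k,j_k)$ and distinct labels in $[M]$ show that $b_j\ge cn^{-1/2}$ for $j\in[M]$. Now \eqref{eq:low1} follows from \eqref{eq:proj} and Lemma \ref{lem:weights}(ii).

\vskip3pt
\noindent\textbf{Step 3: order $2k$.} After averaging the coefficients over permutations, we can write
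\[
w^{[2k]}=\sum_Jb(J)\,\xi_{j_1}\cdots\xi_{j_{2k}},
\]
where $b\ge0$ is symmetric and supported on tuples of distinct labels. If $J\in[M]^{2k}$ has distinct entries and alternating sum zero, then $b(J)\ge cn^{1/2-k}$.

Let $W=\{j\in\Z:|j-M/2|\le M/(8k)\}$ and fix $j_1\in W$. For any $j_2,\dots,j_{2k-1}\in W$, the number $j_{2k}=j_1-j_2+\dots+j_{2k-1}$ lies in $[M]$. Since $k\ge2$, each coincidence between two entries of $J$ is a non-trivial affine condition on $(j_2,\dots,j_{2k-1})$. So at least $cn^{2k-2}$ choices give distinct entries, and
\begin{equation}\label{eq:slice}
\sum_{j_2,\dots,j_{2k}}b(j,j_2,\dots,j_{2k})^2\ge c/n\qquad(j\in W).
\end{equation}

Apply the reverse inequality in (F3), and then (F1) conditionally to each of the $2k$ independent copies. This gives
\[
\E\|w^{[2k]}\|_*\ge c\,\E\Big\|\sum_Jb(J)\prod_{a=1}^{2k}\eps^a_{j_a}\xi^a_{j_a}\Big\|_* .
\]
The processes $\eps\xi$ and $\eps\operatorname{sgn}(\xi(s))\,\xi$ have the same law. Make this replacement in all factors with $a\ge2$, and move the expectation over the corresponding processes $\xi^a_j$ inside the seminorm. Each such factor becomes $\eps^a_{j_a}\phi_s$. Hence
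\[
\E\|w^{[2k]}\|_*\ge c\,\E\Big\|\phi_s^{2k-1}\sum_jh_j\eps^1_j\xi^1_j\Big\|_*,\qquad
h_j=\sum_{j_2,\dots,j_{2k}}b(j,j_2,\dots,j_{2k})\prod_{a=2}^{2k}\eps^a_{j_a}.
\]
The multipliers $h_j$ do not depend on time, and they are independent of $(\eps^1_j,\xi^1_j)_j$. By symmetry we may replace $h_j$ by $|h_j|$. By Jensen's inequality, replacing $|h_j|$ by $\E|h_j|$ can only decrease the right side. Khintchine's inequality, iterated, and \eqref{eq:slice} give $\E|h_j|\ge cn^{-1/2}$ for $j\in W$. Now (F1), Lemma \ref{lem:weights}(ii) and \eqref{eq:proj} yield \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\phi_s(s)>0$ for all $s$. By compactness there are finitely many points $s_i$ such that $\max_i|\phi_{s_i}|\ge c$ on $[0,1]$. Thus $\|S_n(\xi)\|\le C\sum_i\|\phi_{s_i}^{2k-1}S_n(\xi)\|$, and \eqref{eq:low2} gives $\E\|w_k\|\ge c\,\Gamma_n(\xi)$.

Since $\Gamma_n(\xi)\ge\E|S_n(\xi)(0)|\to\sqrt{2v(0)/\pi}$, the quantity $\E\|w_k\|$ is bounded away from zero for large $n$. So the error term in \eqref{eq:low1} can be absorbed, and $\min v>0$ gives $\E\|w_k\|\ge c\,\Gamma_n(\eta)$.
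\end{proof}

\section{Process convergence}\label{sec:process}

\subsection{Upper bounds for multilinear sums}
For a centred process $X$ define
\[
[X]_N=\max_{m\le N}\Gamma_m(X)+\|X\|_{L^4}.
\]
Suppose that a vector $b$ has at most $M\le N$ non-zero entries. Then $\#\{j:|b_j|>u\}\le\min(M,|b|_4^4u^{-4})$ and $|b|_2\le M^{1/4}|b|_4$. Lemma \ref{lem:weights}(i) and (F2) therefore give, with an absolute constant,
\begin{equation}\label{eq:mult}
\Big\|\sum_jb_jX_j\Big\|_{L^4}\le C\,[X]_N\,M^{1/4}|b|_4 .
\end{equation}

Write $(x\otimes y)(s,t)=x(s)y(t)$. We also need an inequality of the type introduced by Chevet \cite{Che}: for deterministic continuous functions $x_j$ and $y_j$,
\begin{equation}\label{eq:chevet}
\Big\|\sum_jg_j\,x_j\otimes y_j\Big\|_{L^4}\le C\Big\|\sum_jg_j\|x_j\|\,y_j\Big\|_{L^4}+C\Big\|\sum_jg_j\|y_j\|\,x_j\Big\|_{L^4}.
\end{equation}
To see this, adjoin a sign to each index set, so that norms become suprema without absolute values. Note that
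\[
\big(x_j(s)y_j(t)-x_j(s')y_j(t')\big)^2\le2\|x_j\|^2\big(y_j(t)-y_j(t')\big)^2+2\|y_j\|^2\big(x_j(s)-x_j(s')\big)^2 .
\]
The Sudakov--Fernique comparison theorem now gives \eqref{eq:chevet} for first moments. The first and fourth moments of the norm of a Gaussian vector are equivalent up to an absolute constant. Both facts are in \cite[Chapter 3]{LT}.

\begin{proposition}\label{prop:multi}
Let $N\ge1$ and let $I\subset\Z$ be any set with $|I|\le N$. Let $X^1,\dots,X^d$ be centred processes, each on its own index set, with $\|X^a\|_{L^4}<\infty$. Let $X^a_j$, $a\in[d]$, $j\in I$, be mutually independent copies of them. For $b:I^d\to[-1,1]$ put
\[
Y=\sum_{J\in I^d}b(J)\,X^1_{j_1}\otimes\dots\otimes X^d_{j_d}.
\]
Then $\|Y\|_{L^4}\le C_dN^{d/2}\prod_a[X^a]_N$. If $b$ is supported on an affine hyperplane, then $N^{d/2}$ can be replaced by $N^{(d-1)/2}$. The constant $C_d$ depends only on $d$.
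\end{proposition}

\begin{proof}
Call a factor \emph{scalar} if its index set is a single point. We argue by induction on the number of non-scalar factors, for all $d$ at once. For $d=0$, $Y$ is a number in $[-1,1]$.

Suppose that all factors are scalar. Repeated use of the Marcinkiewicz--Zygmund and Minkowski inequalities gives $\|Y\|_{L^4}\le C_d|b|_2\prod_a\|X^a\|_{L^4}$. This suffices, since a hyperplane contains at most $N^{d-1}$ points of $I^d$.

Otherwise we may assume that $X^1$ is not scalar. Write $Y=\sum_jX^1_j\otimes H_j$, where $H_j$ is the sum with $d-1$ factors and coefficients $b(j,\cdot)$. Use (F1) conditionally on $(H_j)_j$, and then \eqref{eq:chevet} conditionally on all the processes. We obtain
\[
\|Y\|_{L^4}\le C\Big\|\sum_jg_j\|X^1_j\|\,H_j\Big\|_{L^4}+C\Big\|\sum_jg_j\|H_j\|\,X^1_j\Big\|_{L^4}.
\]
The first sum is $Y$ with $X^1$ replaced by the centred scalar $g\|X^1\|$, for which $[\,g\|X^1\|\,]_N\le3[X^1]_N$. The induction hypothesis applies to it.

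Let $M$ be the number of $j$ for which $b(j,\cdot)\not\equiv0$. Conditioning on the multipliers $g_j\|H_j\|$ and using \eqref{eq:mult}, we bound the second norm by
\[
C\,[X^1]_N\,M^{1/2}\max_j\|H_j\|_{L^4}.
\]
The induction hypothesis for $H_j$, together with $M\le N$, proves the first assertion.

Now let $b$ be supported on $\{\sum_a\alpha_aj_a=\alpha_0\}$. If $(\alpha_2,\dots,\alpha_d)\neq0$, then each $b(j,\cdot)$ is supported on an affine hyperplane, and the bound for $H_j$ gains a factor $N^{-1/2}$. If $(\alpha_2,\dots,\alpha_d)=0$, then $M\le1$, which gives the same gain.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $K\subseteq[0,1]$ be a closed interval or a point, and suppose that $[\xi|_K]_N+[\eta|_K]_N\le\Lambda$. Then $\|w_k|_K\|_{L^4}\le C_\Lambda$, and every remainder term satisfies $\|U|_K\|_{L^4}\le C_\Lambda n^{-1/4}$. The constant does not depend on $K$ or $n$.
\end{lemma}

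\begin{proof}
Restrict all processes to $K$. Let $m\le N$ and $B=\max_{j\le m}\|\xi_j\|$. The map $x\mapsto x^q$ vanishes at zero and is $qB^{q-1}$-Lipschitz on $[-B,B]$. By symmetrization and the contraction theorem \cite[Theorem 4.12]{LT}, applied conditionally on the $\xi_j$,
\[
\Gamma_m(\eta^{(q)})\le4q\,\E\Big[B^{q-1}\Big\|m^{-1/2}\sum_{j\le m}\eps_j\xi_j\Big\|\Big]\le C_q\|B^{q-1}\|_{L^2}\,[\xi]_N .
\]
The last step uses the Cauchy--Schwarz inequality, (F1) and (F2). By Assumption I, $\|B^{q-1}\|_{L^2}\le C_{q,\epsilon}N^\epsilon$ for every $\epsilon>0$. Hence $[\eta^{(q)}]_N\le C_\Lambda n^{1/(8k)}$ for $q\le2k$.

Apply (F3) and Proposition \ref{prop:multi} to each term, with the coefficient bounds of Lemma \ref{lem:terms}. In $L^4$, a square term is at most $C[\eta]_N$ and a chaos term is at most $C[\xi]_N^d$. A remainder term is at most $C_\Lambda n^{-1/2+d/(8k)}\le C_\Lambda n^{-1/4}$.
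\end{proof}

\subsection{Finite dimensional convergence}
We show that there are constants $\gamma_h(k_1,k_2)\ge0$, depending otherwise only on $\lambda$ and the model, such that Theorem \ref{thm:clt}(i) holds with
\begin{align}\label{eq:cov}
\Cov\big(\cN_{k_1}(s),\cN_{k_2}(t)\big)&=\gamma_1(k_1,k_2)\,v(s)^{k_1-1}v(t)^{k_2-1}\,\E[\eta(s)\eta(t)]\\
&\quad+\sum_{h=2}^{\min(k_1,k_2)}\gamma_h(k_1,k_2)\,v(s)^{k_1-h}v(t)^{k_2-h}\big(\E[\xi(s)\xi(t)]\big)^{2h}.\nonumber
\end{align}
This part is a variant of the counting arguments of \cite{LSW} and \cite{KMS}.

\begin{proof}[Proof of Theorem \ref{thm:clt}(i)]
By Lemma \ref{lem:upper} with $K=\{t\}$, the remainder terms tend to zero in $L^4$ at each fixed time. It is enough to show that the covariances of the other terms converge, and that their joint cumulants of order at least three tend to zero.

\vskip3pt
\noindent\textbf{Covariances.} Terms of different orders are uncorrelated. Let $U$ and $U'$ be square or chaos terms of $w_{k_1}$ and $w_{k_2}$, of the same order. Their covariance is the corresponding function of $(s,t)$ in \eqref{eq:cov}, multiplied by $\sum_\tau\sum_Jb_U(J)b_{U'}(J\circ\tau)$. Here $\tau$ runs over the permutations of the entries of $J$.

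For fixed $\tau$, the sum over $J$ is $n^{-k_1-k_2-1}$ times the number of pairs of circuits of prescribed types with prescribed identifications of labels. The equalities between labels define a rational subspace $F\subseteq\mathbb R^{2k_1+2k_2}$. For square terms, its dimension is at most $2+(k_1+k_2-1)$. For chaos terms, \eqref{eq:constraint} shows that it is at most $2+(k_1-h)+(k_2-h)+(2h-1)$. Both numbers equal $k_1+k_2+1$.

The other conditions on the pair of circuits are of two sorts. The coordinates lie in $[n]$ or $[p]$, and finitely many fixed linear forms are required to be positive or to be non-zero. If one of these forms vanishes on $F$, the count is zero. Otherwise, the count divided by $n^{\dim F}$ is a Riemann sum for the volume of a polytope in $F$. It converges as $p/n\to\lambda$, because $(1,\dots,1)\in F$ and so each bounding hyperplane meets $F$ in a null set. Summing these limits defines $\gamma_h(k_1,k_2)$.

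\vskip3pt
\noindent\textbf{Higher cumulants.} Take $\ell\ge3$ square or chaos terms, evaluated at arbitrary times. Suppose that $a$ of them are chaos terms, and let $P$ be the sum of their orders. Expand the joint cumulant over the tuples of labels $J_1,\dots,J_\ell$. Each summand is $O(n^{(a-P)/2})$. A summand vanishes if some label occurs in only one tuple, or if the tuples split into two groups with no common label.

Fix the partition $\mathcal Q$ of the $P$ positions according to their labels, for a summand that does not vanish for these reasons. Call a block \emph{large} if it has at least three elements. Then $|\mathcal Q|=P/2-\Theta$, where
\[
\Theta=\sum_{V\in\mathcal Q}\frac{|V|-2}2\ \ge\ \frac16\,\#\{\text{positions in large blocks}\}.
\]
Let $\rho$ be the rank of the $a$ hyperplane equations, regarded as equations in the labels of the blocks of $\mathcal Q$. The contribution of $\mathcal Q$ is $O(n^{a/2-\rho-\Theta})$. So we must show that $\rho+\Theta>a/2$.

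Form a graph on the $\ell$ terms with one edge for each block of size two. In every component choose a spanning tree, rooted at a square term if there is one. The equations of the chaos terms that are not roots are linearly independent. Indeed, they are triangular in the labels of the edges leading to their parents. Thus a component containing $x$ chaos terms contributes $x$ to this lower bound for $\rho$ if it contains a square term, and $x-1$ otherwise. An isolated chaos term has at least four positions in large blocks, so it contributes at least $2/3$ to $\Theta$.

Every component therefore contributes at least $x/2$ to $\rho+\Theta$. Equality requires that the component has no position in a large block, and that it consists either of square terms only or of exactly two chaos terms. Such a component has at most two vertices and shares no label with the other terms. This is impossible for $\ell\ge3$. Hence $\rho+\Theta>a/2$.
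\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Theorem \ref{thm:clt}(ii)]
By Lemma \ref{lem:criterion}, $[\xi]_N$ and $[\eta]_N$ are bounded in $N$, and $\sup_N([\xi^\delta]_N+[\eta^\delta]_N)\to0$ as $\delta\to0$. By Lemma \ref{lem:upper}, the remainder terms tend to zero uniformly, in probability.

Let $Y$ be a square or chaos term with its power of $v$ removed. For a square term, Proposition \ref{prop:multi} gives $\|Y^\delta\|_{L^4}\le C[\eta^\delta]_N$. For a chaos term, apply (F3) to $Y^\delta$ and use the identity
\[
\prod_{a}\xi^a_{j_a}(s)-\prod_a\xi^a_{j_a}(t)=\sum_a\Big(\prod_{i<a}\xi^i_{j_i}(s)\Big)\,(\xi^a_{j_a})^\delta(s,t)\,\Big(\prod_{i>a}\xi^i_{j_i}(t)\Big).
\]
Proposition \ref{prop:multi}, with one factor equal to $\xi^\delta$, gives $\|Y^\delta\|_{L^4}\le C[\xi^\delta]_N[\xi]_N^{d-1}$.

In both cases $Y(0)$ is bounded in $L^4$, so $Y$ is tight. Multiplication by a fixed continuous function preserves tightness. Hence each $w_k$ is tight, and part (i) identifies the joint limit.
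\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:suff}]
(i) Assumption I follows from Fernique's theorem. As $S_m(\xi)$ has the law of $\xi$, the process $\xi$ satisfies the CLT. If $\xi'$ is an independent copy, then $\xi^2-\xi'^2=(\xi-\xi')(\xi+\xi')$ has the law of $2\xi\xi'$. Use Jensen's inequality, and then Proposition \ref{prop:multi} with $N=m$ and the hyperplane $j_1=j_2$. This gives
\[
\Gamma_m(\eta^\delta)\le\frac4{\sqrt m}\,\E\Big\|\sum_{j\le m}\xi_j^\delta\otimes\xi_j'\Big\|\le C[\xi^\delta]_m[\xi]_m\le C\|\xi^\delta\|_{L^4}\|\xi\|_{L^4}.
\]
So $\eta$ satisfies the CLT, by Lemma \ref{lem:criterion}.

(ii) We use the theorem of Jain and Marcus \cite{JM}. It states that a centred square-integrable process satisfies the CLT if it is Lipschitz, with a random constant in $L^2$, for a continuous metric whose covering numbers $\mathcal C(\epsilon)$ satisfy $\int_0^1\sqrt{\log\mathcal C(\epsilon)}\,d\epsilon<\infty$. Take the metric $(\beta+1-\log|s-t|)^{-\beta}$, for which $\log\mathcal C(\epsilon)\le C\epsilon^{-1/\beta}$. The Lipschitz constants of $\xi$ and $\eta$ are at most $CM$ and $C(M\|\xi\|+\E[M\|\xi\|])$. Both lie in $L^2$.
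\end{proof}

\begin{remark}
The zero diagonal is not essential in Theorem \ref{thm:clt}(ii). Put $\zeta(t)/\sqrt n$ on the diagonal, where $\zeta$ is any continuous process such that $\|\zeta\|$ has all moments. The tuples with $z\ge1$ zero steps add expressions $\zeta^zU$ to $n^{-1/2}\Tr(TT')^k$. Here $U$ is as in \eqref{eq:term}, except that $\pi$ partitions only the non-zero steps and $A$ may be empty.

In the proof of Lemma \ref{lem:terms} we now have $\Delta=2k-d-2f\ge z$, and $z$ is even in Case III. So every such $U$ obeys the bounds for a remainder term, and the limit is unchanged. Thus the diagonal need not be Brownian and adds nothing to the limit, contrary to \cite[Theorem 24]{KMS}. For $k=1$ this can be seen directly, since $w_1$ changes by $\min(n,p)\,n^{-3/2}(\zeta^2-\E\zeta^2)$.
\end{remark}

\subsection{Necessity}
Tightness gives information only in probability, whereas Proposition \ref{prop:lower} concerns expectations. To connect the two, we work at the first dimension at which condition (c) of Lemma \ref{lem:criterion} is violated by a fixed amount. The upper bounds still apply there.

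\begin{proof}[Proof of Theorem \ref{thm:clt}(iii)]
Fix $t_0$. Write $K_\delta=[0,1]\cap[t_0-\delta,t_0+\delta]$ and $\|\cdot\|_\delta=\|\cdot\|_{t_0,\delta}$, and put
\[
G_\delta(m)=\E\|S_m(\xi)\|_\delta+\E\|S_m(\eta)\|_\delta .
\]
By Lemma \ref{lem:criterion}, we must show that $\sup_mG_\delta(m)\to0$ as $\delta\to0$. Suppose this fails. By monotonicity in $\delta$, there is $\epsilon\in(0,1)$ with $\sup_mG_\delta(m)>\epsilon$ for every $\delta>0$.

Let $n=n(\delta)$ be the least integer such that $G_\delta(n)>\epsilon$. Since $G_\delta(m)\le\sqrt m\,G_\delta(1)$ and $G_\delta(1)\to0$, we have $n(\delta)\to\infty$. From now on $w_k$ and $N$ refer to this value of $n$.

We have $G_\delta(m)\le1$ for $m<n$. As $\sqrt m\,G_\delta(m)$ is non-decreasing and subadditive, also $G_\delta(m)\le\lceil N/(n-1)\rceil\le C$ for $n\le m\le N$. Consequently, for small $\delta$,
\begin{equation}\label{eq:boot}
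[\xi|_{K_\delta}]_N+[\eta|_{K_\delta}]_N\le\Lambda,
\end{equation}
with $\Lambda$ independent of $\delta$. By Lemma \ref{lem:upper}, the variables $\|w_k\|_\delta$ are bounded in $L^4$. By tightness, they tend to zero in probability as $\delta\to0$. Hence $\E\|w_k\|_\delta\to0$.

For continuous functions $\psi$ and $f$,
\[
|\psi(t_0)|\,\|f\|_\delta\le\|\psi f\|_\delta+\|\psi\|_\delta\sup_{K_\delta}|f| .
\]
Apply this with $(\psi,f)=(\phi_{t_0}^{2k-1},S_n(\xi))$ and with $(\psi,f)=(v^{k-1},S_n(\eta))$, and take expectations. The first term on the right tends to zero by Proposition \ref{prop:lower}. The second tends to zero by \eqref{eq:boot} and the continuity of $\psi$. In both cases $\psi(t_0)>0$. So $G_\delta(n(\delta))\to0$, which contradicts the choice of $n(\delta)$.
\end{proof}

\section{Schatten $r$-norms of time-dependent Toeplitz matrices}\label{sec:schatten}

We begin with a lower bound for the largest singular value.

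\begin{lemma}\label{lem:spike}
For large $n$ there is a random variable $Z\geq 0$ such that
\[
\sup_t\sigma_1(t)\ge Z,\qquad \E Z\ge c\,\Gamma_n(\xi),\qquad\operatorname{Var}Z\le C .
\]
\end{lemma}

\begin{proof}
Testing $T(t)$ on constant unit vectors shows that $\sup_t\sigma_1(t)\ge Z:=\|\sum_jb_j\xi_j\|$. Here $b_j$ is the number of entries with label $j$, divided by $n\sqrt p$. We have $0\le b_j\le2/\sqrt p$, and $b_j\ge c/\sqrt n$ for $1\le j\le\min(n,p)/2$. Now use Lemma \ref{lem:weights}(ii) and (F2).
\end{proof}

The matching upper bound uses the familiar embedding of a Toeplitz matrix in a circulant matrix. This device is also used for operator norms at a fixed time; see \cite{SV} and, for the rectangular case, \cite{On}.

\begin{proposition}\label{prop:schatten}
Let $2<r<\infty$. Let $X$ be a centred process and let $T^X$ be the Toeplitz matrix built from $X$ in place of $\xi$. Put $D_1=\sup_mm^{-1/r}\Gamma_m(X)$ and $D_2=\|X\|_{L^{2r}}$. Then, with $C$ independent of $X$,
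\[
\E\sup_t\|T^X(t)\|_{S_r}\le Cn^{1/r}(D_1+D_2).
\]
\end{proposition}

\begin{proof}
We may assume that $D_1<\infty$ and $0<D_2<\infty$. We treat the parts of $T^X$ below and above the diagonal separately. Each is a submatrix of an $N\times N$ circulant matrix with eigenvalues
\[
y_l(t)=n^{-1/2}\sum_uX_u(t)\,e^{2\pi\mathrm iul/N},\qquad l\in[N].
\]
Here $u$ runs over $\{1,\dots,n-1\}$ or $\{1-p,\dots,-1\}$, and the $X_u$ are independent copies of $X$. Let $y^*_m(t)$ be the $m$-th largest of the numbers $|y_l(t)|$. The Schatten norm of the part is at most
\begin{equation}\label{eq:dyadic}
|y(t)|_r\le\sum_{m=1,2,4,\ldots\le N}m^{1/r}y^*_m(t).
\end{equation}

Fix $m$. Let $\mathcal B$ be the set of vectors $b_u=\operatorname{Re}\sum_{l\in Q}z_le^{2\pi\mathrm iul/N}$, where $Q\subseteq[N]$, $|Q|=m$ and $z_l\in\{\pm1,\pm\mathrm i\}$. Then $\log|\mathcal B|\le m\log(4eN/m)$, and $|b|_2^2\le Nm$ by Parseval's identity. With $Z_b=\|\sum_ub_uX_u\|$, we have
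\begin{equation}\label{eq:ystar}
m\sup_ty^*_m(t)\le\sqrt{2/n}\,\max_{b\in\mathcal B}Z_b .
\end{equation}
By Lemma \ref{lem:weights}(i),
\[
\E Z_b\le2D_1\int_0^\infty\min(N,Nmx^{-2})^{1/2+1/r}dx=(2+r)D_1N^{1/2+1/r}\sqrt m .
\]

We truncate at a level that depends on $m$, namely $B=D_2(N/m)^{1/(2r)}$. Put
\[
Z'_b=\Big\|\sum_ub_uX_u\mathbf 1_{\|X_u\|\le B}\Big\|,\qquad R=\Big(\sum_u\|X_u\|^2\mathbf 1_{\|X_u\|>B}\Big)^{1/2}.
\]
Then $|Z_b-Z'_b|\le\sqrt{Nm}\,R$ for all $b\in\mathcal B$, and $\E R^2\le ND_2^{2r}B^{2-2r}=B^2m$. By the bounded differences inequality \cite{McD}, $\E\exp(x(Z'_b-\E Z'_b))\le\exp(x^2B^2Nm/2)$ for all real $x$. Therefore
\[
\E\max_bZ_b\le\max_b\E Z_b+2Bm\sqrt N+Bm\sqrt{2N\log(4eN/m)} .
\]
Together with \eqref{eq:ystar}, this gives
\[
m^{1/r}\,\E\sup_ty^*_m(t)\le CN^{1/r}\Big(D_1m^{1/r-1/2}+D_2(m/N)^{1/(2r)}\sqrt{\log(4eN/m)}\Big).
\]
As $r>2$, the sum of the brackets over dyadic $m\le N$ is at most $C(D_1+D_2)$. The result follows from \eqref{eq:dyadic}.
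\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
By \cite{BGS}, for i.i.d.\ inputs of mean zero and variance one, the empirical spectral distribution of $TT'$ converges weakly, almost surely, to a law $\nu$ that depends only on $\lambda$ and the model. Replacing the diagonal by zero moves each singular value by $O(n^{-1/2})$ and does not affect this limit. By \eqref{eq:mean}, $\nu$ has all moments, and for every fixed $t$ and every continuous $\psi$ of polynomial growth,
\begin{equation}\label{eq:pointwise}
\frac1n\sum_i\psi(\sigma_i(t))\longrightarrow\int\psi\big(\sqrt{v(t)x}\big)\,d\nu(x)\quad\text{in probability.}
\end{equation}
By the triangle inequality for the Schatten norm, the uniform law of order $r$ therefore follows from
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\ \sup_n\ n^{-1/r}\,\E\sup_{|s-t|\le\delta}\|T(s)-T(t)\|_{S_r}=0 .
\end{equation}

\noindent\textbf{Case I: $1\le r\le2$.} Each label occurs at most $2n$ times, so $\|T(s)-T(t)\|_{S_2}^2\le2\sum_{j\in I}\|\xi_j^\delta\|^2$ for $|s-t|\le\delta$. This gives \eqref{eq:equi} for $r=2$. For $r<2$, use $n^{-1/r}\|\cdot\|_{S_r}\le n^{-1/2}\|\cdot\|_{S_2}$.

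\vskip3pt
\noindent\textbf{Case II: $r>2$, sufficiency.} Suppose $\Gamma_m(\xi)=o(m^{1/r})$. Since
\[
\Gamma_m(\xi^\delta)\le\min\big(2\Gamma_m(\xi),\sqrt m\,\|\xi^\delta\|_{L^1}\big),
\]
we have $\sup_mm^{-1/r}\Gamma_m(\xi^\delta)\to0$ as $\delta\to0$. Also $\|\xi^\delta\|_{L^{2r}}\to0$. Proposition \ref{prop:schatten} with $X=\xi^\delta$ gives \eqref{eq:equi}.

\vskip3pt
\noindent\textbf{Case III: $r>2$, necessity.} Suppose the uniform law holds. For $H>0$, let $\psi(x)=\min(x,H)^r$, which is Lipschitz on $[0,\infty)$. Mirsky's inequality states that $\sum_i(\sigma_i(s)-\sigma_i(t))^2\le\|T(s)-T(t)\|_{S_2}^2$. Combined with \eqref{eq:equi} for the exponent $2$, it shows that \eqref{eq:pointwise} holds uniformly in $t$ for this $\psi$. Hence, with an error that tends to zero in probability uniformly in $t$,
\[
\frac{\sigma_1(t)^r-H^r}n\le\frac1n\sum_i\big(\sigma_i(t)^r-\psi(\sigma_i(t))\big)=\int\big((v(t)x)^{r/2}-H^r\big)_+\,d\nu(x)+o(1).
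\]
The integral tends to zero as $H\to\infty$, uniformly in $t$. Thus $n^{-1/r}\sup_t\sigma_1(t)\to0$ in probability. The variable $Z$ of Lemma \ref{lem:spike} has bounded variance, so $\E Z=o(n^{1/r})$. It follows that $\Gamma_n(\xi)=o(n^{1/r})$.
\end{proof}

\section{Examples}\label{sec:examples}

Bounded continuous processes that fail the CLT go back to Strassen and Dudley \cite{SD}. We use processes of a classical kind, obtained from sequences with independent coordinates; compare \cite[Chapter 10]{LT}.

For $i\ge16$, let $f_i$ be the symmetric tent function of height one supported on $[\frac1{i+1},\frac1i]$. Let $a_i,q_i\in(0,1]$ with $a_i\to0$. Take independent variables $\chi$, $\eps$ and $\theta_i$, where $\chi$ is uniform on $\{0,1\}$, $\eps$ is a symmetric sign, and $\theta_i$ is symmetric on $\{0,\pm1\}$ with $\mathrm P(\theta_i\ne0)=q_i$. Define
\[
\xi(t)=\chi\eps+(1-\chi)\sum_{i\ge16}a_i\theta_if_i(t).
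\]
This process is continuous and centred, with $|\xi|\le1$ and $v\ge1/2$. Denote the variables in the $j$-th copy by $\chi_j$ and $\theta_{i,j}$, and put $Y_i=n^{-1/2}\sum_{j\le n}(1-\chi_j)\theta_{i,j}$. Then
\begin{equation}\label{eq:example}
S_n(\xi)-S_n(\xi)(0)=\sum_ia_iY_if_i,\qquad\Big|\Gamma_n(\xi)-\E\sup_ia_i|Y_i|\Big|\le1 .
\end{equation}
Call $i$ \emph{aligned} if $\theta_{i,j}=1$ for all $j\le n$. These events are independent and have probabilities $(q_i/2)^n$. With probability tending to one, $\sum_{j\le n}(1-\chi_j)\ge n/4$, and then $Y_i\ge\sqrt n/4$ for every aligned $i$.

\begin{proof}[Proof of Theorem \ref{thm:examples}]
(i) Take $q_i=1$ and $a_i=(\log i)^{-\beta}$. If $|s-t|=h$, then $|\xi(s)-\xi(t)|\le C\sup_ia_i\min(1,i^2h)$. Considering $i\le h^{-1/4}$ and $i>h^{-1/4}$ separately gives \eqref{eq:modulus} with a constant $M$.

We have $\eta=(\chi-\frac12)F$, where $F=1-\sum_ia_i^2f_i^2$ is deterministic. Thus $w_1=w_1(0)F$, and $w_1$ converges in $C[0,1]$ by Theorem \ref{thm:clt}(i).

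If $\beta>1/2$, then all $w_k$ converge by Corollary \ref{cor:suff}. The proof of that corollary shows that $\xi$ satisfies the CLT, so $\Gamma_n(\xi)$ is bounded. By Theorem \ref{thm:schatten}, all uniform laws hold.

Let $\beta\le1/2$. With probability tending to one, there is an aligned $i\in[e^n,e^{2n}]$, and for it $a_iY_i\ge\frac18n^{1/2-\beta}$. The function $f_i$ is supported in $[0,e^{-n}]$, so \eqref{eq:example} shows that $S_n(\xi)$ is not tight. By Theorem \ref{thm:clt}(iii), no $w_k$ with $k\ge2$ is tight.

By Hoeffding's inequality and a union bound, $V=\sup_i|Y_i|/\sqrt{\log i}$ satisfies $\E V\le C$. As $|Y_i|\le\sqrt n$, we get $a_i|Y_i|\le V^{2\beta}n^{1/2-\beta}$. Hence $\Gamma_n(\xi)\le Cn^{1/2-\beta}$. For $\beta<1/2$, the previous paragraph and \eqref{eq:example} give a lower bound of the same order. Theorem \ref{thm:schatten} now gives the stated range of $r$.

\vskip3pt
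(ii) Take $q_i=1/\log i$ and $a_i=1/\log\log i$. For large $n$, each $i$ with $16\le i\le n^{3n}$ is aligned with probability at least $(6n\log n)^{-n}\ge n^{-2n}$. So one of them is aligned with probability tending to one, and $\Gamma_n(\xi)\ge c\sqrt n/\log n$. By Theorem \ref{thm:schatten}, the uniform law fails for every $r>2$.

By Lemma \ref{lem:spike}, $\sup_t\sigma_1(t)\ge c\sqrt n/\log n$ with probability tending to one. By \eqref{eq:mean},
\[
\|w_k\|\ge n^{-1/2}\Big(\sup_t\sigma_1(t)^{2k}-Cn\Big),
\]
which gives the stated lower bound for $k\ge2$.

It remains to show that $\cN_k$ has a continuous version. By \eqref{eq:cov}, its covariance is the inner product of the vectors
\[
\sqrt{\gamma_1(k,k)}\,v(t)^{k-1}\eta(t)\ \oplus\ \bigoplus_{h=2}^k\sqrt{\gamma_h(k,k)}\,v(t)^{k-h}\xi(t)^{\otimes2h}
\]
in a direct sum of Hilbert tensor powers of $L^2(\mathrm P)$. Since $|\xi|\le1$, it follows that
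\[
\E(\cN_k(s)-\cN_k(t))^2\le C\,\E(\xi(s)-\xi(t))^2\le C\,\E(G(s)-G(t))^2,
\]
where $G=\sum_ia_i\sqrt{q_i}\,g_if_i$. The Gaussian process $G$ is continuous, because $a_i\to0$ and $\sup_i|g_i|/\sqrt{\log i}<\infty$ almost surely. By the comparison theorem of Marcus and Shepp \cite{MSh}, a centred Gaussian process on $[0,1]$ whose increments are dominated in $L^2$ by those of a continuous centred Gaussian process has a continuous version. This completes the proof.
\end{proof}

\end{document}
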